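\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{A sharp accuracy threshold for solving inverse quasi-variational inequalities in road pricing with heterogeneous users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
We study the inverse quasi-variational inequality by which Hai, Trinh and Vuong model road pricing, allowing the values of time of the travellers to range over an interval $[v_-,v_+]$. A method learns about the network only by trying tolls from a bounded range and counting vehicles on the $n$ tolled links. The counts are assumed Lipschitz in the tolls, and no monotonicity is assumed. Put $\omega=(v_+-v_-)/(v_++v_-)$. We first show that the inertial projection algorithm with a small enough step reduces the residual linearly down to any level $\varepsilon>\omega$, relative to the Euclidean norm of the counts, at a rate independent of $n$. We then show that this level cannot be improved. For every $\varepsilon<\omega$, if the target set is narrow and both $n$ and the condition number $\kappa$ are large, every randomized method needs $\kappa^{\Omega(n)}$ trials in the worst case. This matches grid search up to the constant in the exponent. The hard networks have at least exponential size, but they use only two values of time and only constant or BPR travel times.

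\medskip
\noindent{\bf Mathematics Subject Classification (2010).} 47J20, 49J40, 68Q17, 90B20.

\medskip
\noindent{\bf Key Words.} Inverse quasi-variational inequality; inertial projection algorithm; oracle lower bound; road pricing; value of time.
\end{quote}

\section{Introduction}
Inverse variational inequalities describe control problems in which the response of a system can be observed but has no explicit formula. Road pricing is a standard example. An authority sets tolls $x\in\R^n$ on $n$ links and observes the equilibrium flows $V(x)$ on these links. If the set $\psi(x)$ of acceptable flows depends on the tolls, one obtains the inverse quasi-variational inequality problem (IQVIP) of finding $x^*$ such that
\begin{equation}\label{IQVI}
V(x^*)\in\psi(x^*)\quad\text{and}\quad \inner{x^*}{z-V(x^*)}\le0,\quad\forall z\in\psi(x^*).
\end{equation}
The usual sign convention is recovered by passing to $-V$ and $-\psi$. For any $\mu>0$, the solutions are the zeros of the residual
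\[
R(x):=V(x)-P_{\psi(x)}(V(x)+\mu x),
\]
where $P$ denotes the metric projection.

First order projection methods for IQVIPs were analysed in \cite{DR,TV}. Hai, Trinh and Vuong \cite{HTV} discretized a second order dynamical system and obtained the inertial algorithm
\begin{equation}\label{Alg}
x_{k+1}=x_k+(1-\sigma)(x_k-x_{k-1})+\tau R(x_k).
\end{equation}
They proved linear convergence when $-V$ is Lipschitz and strongly monotone and $\psi$ varies slowly enough. Later second order systems keep strong monotonicity \cite{Tran} or replace it by conditions at the solution \cite{Fixed}. In \cite{HTV} the algorithm is also run on a network with Bureau of Public Roads (BPR) travel times and a moving box $\psi(x)=\Psi+x$, and $\|R(x_k)\|$ is seen to decrease linearly. That experiment is outside the theory, since flows are bounded by the demand and so $-V$ is not strongly monotone on $\R^n$. Moreover, all travellers in it trade time for money at the same rate. When they do not, $-V$ need not even be monotone. This leads to two questions.

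\medskip
{\bf Q1:} Down to what accuracy does the linear convergence of \eqref{Alg} persist on road networks?

{\bf Q2:} Can another method, using the same observations, reach a better accuracy efficiently?
\medskip

We answer both for $\psi(x)=\Psi+\lambda x$, tolls in a bounded range, and $L$-Lipschitz $V$. Let the values of time lie in $[v_-,v_+]$, and put $\omega=(v_+-v_-)/(v_++v_-)$ and $\kappa=L/\lambda$. Consider the task of reaching $\|R(x)\|\le\varepsilon\|V(x)\|$, up to a small additive tolerance. Fix $\varepsilon$, $\omega$, $\sigma$, $\mu/\lambda$ and the tolerance, and let $\kappa$ and $n$ be large.
\begin{itemize}
\item If $\varepsilon\ge\omega$, then \eqref{Alg} with a suitable $\tau$ succeeds after $O(\kappa\log\kappa)$ evaluations of $V$, whatever $n$ is (Theorem \ref{Upper} and Remark \ref{RemUpper}).
\item If $\varepsilon<\omega$ and $\Psi$ is narrow compared with the largest possible flow, then the worst-case number of evaluations of the best randomized method is $\kappa^{\Theta(n)}$ (Theorem \ref{Lower} and Remark \ref{Grid}). Here the size of the network is unrestricted.
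\end{itemize}
For instance, if values of time differ by a factor of two, the threshold is a relative residual of $1/3$. No choice of inertia, no scheme of higher order and no adaptive rule passes it efficiently on all such networks.

For a single value of time, pricing from observed flows is known to be tractable. Bhaskar, Ligett, Schulman and Swamy \cite{BLSS} induce a target flow with a number of trials polynomial in the size of the network, and they prove a lower bound linear in the number of links. In their model the graph is known and all links are observed. Roth, Ullman and Wu \cite{RUW} treat the observed flow as a supergradient of a concave function. Our upper bound combines this idea with the classical stability of gradient methods under relative errors \cite{Polyak}. For several classes of users with class-specific affine costs, computing an equilibrium is PPAD-hard \cite{KW}. In our model the equilibrium at given tolls solves a convex program, and the lower bound is unconditional.

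The lower bound starts from the hidden path method for Brouwer fixed points of Hirsch, Papadimitriou and Vavasis \cite{HPV}. Randomized bounds were proved in \cite{CT}, and Rubinstein \cite{Rub} treated the Euclidean norm by routing the path through the words of a code. His result shows that it is hard to make the Euclidean residual smaller than some small constant, which does not locate a threshold. To reach $\omega$, we need \emph{all but an arbitrarily small fraction} of the coordinates of the residual to be almost as large as possible. We achieve this by composing a path-following map with itself, each copy decoding only from the coordinates that the previous copies left small. We then realize the resulting map by a road network, keeping its Lipschitz constant up to a factor of two and without letting exact counts reveal the hidden path.

Section 2 fixes the model. Section 3 answers Q1. Section 4 constructs networks with a prescribed response, and Section 5 uses them to answer Q2.

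\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\one=(1,\dots,1)$ and $s_+=\max\{s,0\}$. We use the following terminology.
\begin{itemize}
\item A \emph{network} is a finite directed graph together with finitely many groups of travellers. Each link $e$ has a continuous nondecreasing travel time $t_e(f_e)\ge0$, where $f_e$ is its total flow. The links $1,\dots,n$ are tolled.
\item Group $j$ has an origin, a destination, a demand and a \emph{sensitivity} $w_j>0$, the reciprocal of its value of time. Its cost on a route is the travel time plus $w_j$ times the sum of the tolls on the route.
\item An \emph{equilibrium} is a flow in which every group uses only its cheapest routes. If all equilibria at tolls $x$ agree on the tolled links, then $V(x)=(f_1,\dots,f_n)$ is the \emph{response}.
\end{itemize}
If the values of time lie in $[v_-,v_+]$, a change of the unit of time puts all sensitivities in $[1-\omega,1+\omega]$.

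Throughout, $\lambda,\mu,L,D>0$ and $0\le\omega<1$. The set $\Psi\subset[0,D]^n$ is nonempty, closed and convex, and $\psi(x)=\Psi+\lambda x$. Tolls range over
\[
\X=[-X,X]^n,\qquad X\ge D/\lambda+2D/\mu,
\]
where $X$ may be arbitrarily large. None of our bounds depends on $X$. The residual takes the form
\begin{equation}\label{Res}
R(x)=V(x)-\lambda x-p(x),\qquad p(x):=P_\Psi(V(x)-\lambda x+\mu x).
\end{equation}
We put $H:=2(L+\lambda+\mu)$.

\begin{Definition}
A network is \emph{admissible} if its sensitivities lie in $[1-\omega,1+\omega]$ and its response is a well-defined $L$-Lipschitz map $V:\X\to[0,D]^n$. For $\varepsilon\ge0$ and $0<\delta<1$, a point $x\in\X$ is an \emph{$(\varepsilon,\delta)$-solution} if
\[
\|R(x)\|\le\varepsilon\|V(x)\|+\delta D\sqrt n .
\]
\end{Definition}

\begin{Definition}
A \emph{trial} is an exact evaluation of $V$ at a point of $\X$. A \emph{method} knows $n$, $\omega$, $\lambda$, $\mu$, $L$, $D$, $X$ and $\Psi$, but not the network. It chooses each trial point, and its output in $\X$, as a Borel function of the earlier answers and a random seed.
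\end{Definition}

\begin{Remark}\label{Grid}
For an admissible network, $x\mapsto(V(x)-p(x))/\lambda$ maps the cube $[-D/\lambda,D/\lambda]^n$ continuously into itself. By Brouwer's theorem, \eqref{IQVI} has a solution in this cube. Divide the cube into $\lceil H/(\lambda\delta)\rceil^n$ equal subcubes. Since $R$ is $H$-Lipschitz, the centre of one of them is a $(0,\delta)$-solution. So this many trials always suffice.
\end{Remark}

The next proposition rests on the classical potential of \cite{BMW}, in the multi-class form of \cite{YH}.

\begin{Proposition}\label{Pot}
Every network has an equilibrium at all tolls. For an admissible network there is a concave function $\phi:\R^n\to\R$ which has, at each $x\in\X$, a supergradient $g(x)$ with $|g_i(x)-V_i(x)|\le\omega V_i(x)$ for all $i$. Consequently,
\begin{equation}\label{Err}
\|p(x)+\lambda u-g(u)+R(x)\|\le\omega\|V(x)\|+H\|u-x\|,\quad\forall u,x\in\X.
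\end{equation}
\end{Proposition}
\begin{proof}
Let $f_i^j$ be the flow of group $j$ on link $i$. The function
\[
\sum_e\int_0^{f_e}t_e(s)\,ds+\sum_{i=1}^nx_i\sum_jw_jf_i^j
\]
is convex on the polytope of route flows, and its partial derivatives are the route costs. Hence its minimizers are exactly the equilibria. Its minimum $\phi(x)$ is an infimum of affine functions of $x$. So $\phi$ is concave, and an equilibrium at $x$ gives the supergradient $g_i(x)=\sum_jw_jf_i^j$. Since $V_i(x)=\sum_jf_i^j$, the bound on $|g_i(x)-V_i(x)|$ follows.

By \eqref{Res}, the vector in \eqref{Err} equals $\lambda(u-x)+V(x)-g(u)$. It remains to note that
\[
\|V(x)-g(u)\|\le L\|u-x\|+\omega\|V(u)\|\le\omega\|V(x)\|+2L\|u-x\|.\qedhere
\]
\end{proof}

\section{The inertial projection algorithm}
In this section the network is admissible, and \eqref{Alg} is started at $x_{-1}=x_0=0$ with $0<\sigma\le1$. We abbreviate $R_k=R(x_k)$ and $p_k=p(x_k)$.

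\subsection{Boundedness of the iterates}
For a small step, one inertial iteration splits into two averaging steps.

\begin{Proposition}\label{Factor}
Let $\nu>0$ and $0<\tau\nu\le\sigma^2/4$. There are numbers $0<\alpha<\sigma/2<\beta\le\sigma$ with $\alpha\beta=\tau\nu$ and $(1-\alpha)(1-\beta)=1-\sigma$. The points $u_k=x_{k-1}+(x_k-x_{k-1})/\beta$ and $z_k=x_k+R_k/\nu$ satisfy $u_0=0$ and
\begin{equation}\label{Avg}
u_{k+1}=(1-\alpha)u_k+\alpha z_k,\qquad x_{k+1}=(1-\beta)x_k+\beta u_{k+1}.
\end{equation}
\end{Proposition}
\begin{proof}
The polynomial $s^2-(\sigma+\tau\nu)s+\tau\nu$ is positive at $0$, negative at $\sigma/2$ and nonnegative at $\sigma$. Let $\alpha<\beta$ be its roots. The second identity in \eqref{Avg} is the definition of $u_{k+1}$. For the first, \eqref{Alg} gives
\[
\beta u_{k+1}-(1-\alpha)\beta u_k=x_{k+1}-(2-\sigma-\tau\nu)x_k+(1-\sigma)x_{k-1}=\tau\nu x_k+\tau R_k=\alpha\beta z_k.\qedhere
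\]
\end{proof}

\begin{Remark}\label{Bounded}
Suppose that $\tau\max\{\lambda,\mu\}\le\sigma^2/4$. With $\nu=\lambda$ we have $z_k=(V(x_k)-p_k)/\lambda$. Induction in \eqref{Avg} then gives $\|x_k\|_\infty\le D/\lambda$. So the iterates stay in $\X$, and $\|R_k\|_\infty\le2D$. With $\nu=\mu$ it follows that $z_k\in\X$, and hence $u_k\in\X$.
\end{Remark}

\subsection{Linear convergence down to the threshold}
We can now answer Q1.

\begin{Theorem}\label{Upper}
Let the network be admissible, let $\varepsilon>\omega$, and put $\zeta=1-\omega/\varepsilon$. Assume that
\[
0<\sigma\le1,\qquad 0<\tau\le\frac{\zeta\sigma^2}{16H},\qquad\text{and put}\qquad q=\frac{\zeta\tau\min\{\lambda,\mu\}}{16\sigma}.
\]
If $\|R(x_j)\|\ge\varepsilon\|V(x_j)\|$ for $j=0,\dots,k$, then
\begin{equation}\label{Rate}
\|R(x_k)\|^2\le q^{-1}(1-q)^k\|R(0)\|^2.
\end{equation}
In particular, some $x_k$ with $k\le\lceil q^{-1}\log(q^{-1}\delta^{-2})\rceil$ is an $(\varepsilon,\delta)$-solution. If $\omega=0$, then \eqref{Rate} holds for all $k$.
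\end{Theorem}
\begin{proof}
Apply Proposition \ref{Factor} with $\nu=\mu$, and put $h=\tau/\beta=\alpha/\mu$. Then
\begin{equation}\label{Step}
h\ge\tau/\sigma,\qquad Hh\le\zeta\sigma/8 .
\end{equation}
All $x_k$ and $u_k$ lie in $\X$ by Remark \ref{Bounded}. Let $s(x)=\max_{z\in\Psi}\inner{z}{x}$, and consider the strongly convex function
\[
E(x)=s(x)+\frac\lambda2\|x\|^2-\phi(x).
\]
Denote
\[
r_k=\|R_k\|,\quad e_k=u_k-x_k,\quad \ell_k=H\|e_k\|,\quad d_k=u_{k+1}-u_k,\quad b_k=s(u_k)-\inner{p_k}{u_k}\ge0.
\]
From \eqref{Avg} we get $d_k=h(R_k-\mu e_k)$ and
\[
e_{k+1}=(1-\beta)(e_k+d_k)=(1-\sigma)e_k+(1-\beta)hR_k .
\]
Thus $\ell_{k+1}\le(1-\sigma)\ell_k+\sigma\zeta r_k/8$ by \eqref{Step}. Using $\mu\le H$ and the convexity of the square, we obtain
\begin{equation}\label{Aux}
\|d_k\|\le h(r_k+\ell_k),\qquad \inner{R_k}{d_k}\ge h(r_k^2-r_k\ell_k),\qquad \ell_{k+1}^2\le(1-\sigma)\ell_k^2+\frac{\sigma\zeta^2}{64}r_k^2 .
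\end{equation}

Consider an index $k$ for which
\begin{equation}\label{Rel}
\omega\|V(x_k)\|\le(1-\zeta)r_k .
\end{equation}
This holds if $r_k\ge\varepsilon\|V(x_k)\|$, and it always holds if $\omega=0$. By \eqref{Res}, the vector $\mu z_k=R_k+\mu x_k$ is normal to $\Psi$ at $p_k$, so $s(z_k)=\inner{p_k}{z_k}$. Therefore
\[
s(u_{k+1})\le(1-\alpha)s(u_k)+\alpha\inner{p_k}{z_k}=s(u_k)-\alpha b_k+\inner{p_k}{d_k}.
\]
Add the subgradient inequality for $\frac\lambda2\|\cdot\|^2-\phi$ at $u_{k+1}$. By \eqref{Err} and \eqref{Step}--\eqref{Rel},
\begin{align*}
E(u_{k+1})-E(u_k)+\alpha b_k
&\le\inner{p_k+\lambda u_{k+1}-g(u_{k+1})}{d_k}\\
&\le-\inner{R_k}{d_k}+\big((1-\zeta)r_k+\ell_k+H\|d_k\|\big)\|d_k\|\\
&\le h\Big(-\zeta r_k^2+3r_k\ell_k+\ell_k^2+\frac\zeta4(r_k^2+\ell_k^2)\Big)
\le h\Big(-\frac\zeta2r_k^2+\frac{11}\zeta\ell_k^2\Big).
\end{align*}
The last step uses $3r_k\ell_k\le\zeta r_k^2/4+9\ell_k^2/\zeta$. Set
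\[
W_k=E(u_k)-\min E+\frac{12h}{\zeta\sigma}\ell_k^2\ge0 .
\]
Together with the last inequality in \eqref{Aux}, the estimate above yields
\begin{equation}\label{Desc}
W_k-W_{k+1}\ge h\Big(\mu b_k+\frac\zeta4r_k^2+\frac1\zeta\ell_k^2\Big).
\end{equation}

Next we bound $W_k$ from above. Since $s(y)\ge\inner{p_k}{y}$, every $y\in\R^n$ satisfies
\[
E(y)\ge E(u_k)-b_k+\inner{p_k+\lambda u_k-g(u_k)}{y-u_k}+\frac\lambda2\|y-u_k\|^2 .
\]
By \eqref{Err} and \eqref{Rel}, $\|p_k+\lambda u_k-g(u_k)\|\le2r_k+\ell_k$. Minimizing over $y$ and using $12h/(\zeta\sigma)\le1/\lambda$, we find
\begin{equation}\label{PL}
W_k\le b_k+(4r_k^2+2\ell_k^2)/\lambda .
\end{equation}
As $q\le h\zeta\min\{\lambda,\mu\}/16$, inequalities \eqref{Desc} and \eqref{PL} give $W_{k+1}\le(1-q)W_k$.

Now suppose that \eqref{Rel} holds at the indices $0,\dots,k$. We have $b_0=\ell_0=0$, so $W_0\le4r_0^2/\lambda$. By \eqref{Desc},
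\[
r_k^2\le\frac{4W_k}{h\zeta}\le\frac{16}{h\zeta\lambda}(1-q)^kr_0^2\le q^{-1}(1-q)^kr_0^2 .
\]
This is \eqref{Rate}. The bound on the number of iterations follows from $r_0\le D\sqrt n$.
\end{proof}

\begin{Remark}\label{RemUpper}
For the largest permitted step,
\[
q^{-1}=\frac{512(L+\lambda+\mu)}{\zeta^2\sigma\min\{\lambda,\mu\}},
\]
which does not involve $n$. The borderline case $\varepsilon=\omega$ is covered too. Indeed, $\|V\|\le D\sqrt n$, so every $(\omega+\delta/2,\delta/2)$-solution is an $(\omega,\delta)$-solution.
\end{Remark}

\section{Networks with a prescribed response}
Proposition \ref{Pot} confines $V$ to a band around the supergradients of a concave function. We now show that, inside the band around a constant, $V$ can imitate any Lipschitz map. Uniform approximation would not be enough for a lower bound, because a tiny error in an exact count could encode the location of a solution. We therefore give an exact formula, in which $V(x)$ depends only on the prescribed map near $x$. Coupling groups through shared links is an idea familiar from Itai's encoding of linear programs by multicommodity flows \cite{Itai}.

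For $h>0$, let $\lceil z\rceil_h$ be the vector $z$ with each coordinate rounded up to a multiple of $h$.

\begin{Proposition}\label{Real}
Let $0<\omega_1<\omega_2<1$ with $\omega_2$ rational, and let $\Lambda,\xi>0$. Let $\mathcal G$ be the set of $\Lambda$-Lipschitz maps
\[
G:\R^n\to\Big[\frac1{1+\omega_1},\frac1{1-\omega_1}\Big]^n .
\]
There are $h>0$, a finite set $\mathcal P\subset\R^n$, and continuous maps $e:\X\to\R^n$ and $\pi_p:\X\to[0,1]$ for $p\in\mathcal P$, with $\pi_p(x)=0$ whenever $\|p-x\|>\xi$, such that for every $G\in\mathcal G$ the map
\begin{equation}\label{Formula}
V_G(x):=\sum_{p\in\mathcal P}\pi_p(x)\lceil G(p)\rceil_h+e(x),\quad x\in\X,
\end{equation}
has the following properties.
\begin{itemize}
\item[\rm(a)] $V_G$ is $2\Lambda$-Lipschitz, and $\|V_G(x)-G(x)\|_\infty\le\xi$ on $\X$.
\item[\rm(b)] $V_G$ is the response on $\X$ of an acyclic network with sensitivities $1\pm\omega_2$, in which every travel time is constant or of the BPR form $t^0[1+0.15(f/c)^4]$.
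\end{itemize}
\end{Proposition}
\begin{proof}
\emph{Step 1: the weights.} Let $\chi(s)=(1+s_+)^{1/4}-1$. Fix $\varrho>0$ with $2\varrho\le\min\{1,\xi,\xi/(2\Lambda)\}$, and choose $A>0$ with $A\int_{\R^n}\chi(\varrho^2-\|u\|^2)\,du=1$. For rational $h>0$ and $p\in h\mathbb Z^n$, set
\[
\pi_p(x)=Ah^n\chi\big(\nu(x)-\|p-x\|^2\big),
\]
where $\nu(x)$ is chosen so that $\sum_p\pi_p(x)=1$. This determines $\nu(x)$, because the sum is continuous and unbounded in $\nu$, vanishes for $\nu\le0$, and is strictly increasing where it is positive.

Riemann sums of a continuous function with compact support converge uniformly with respect to shifts of the lattice. Hence $\nu\to\varrho^2$ uniformly as $h\to0$. For small $h$, therefore, $\pi_p(x)=0$ unless $\|p-x\|<2\varrho$. For $x\in\X$, only the points of $\mathcal P:=h\mathbb Z^n\cap[-X-1,X+1]^n$ contribute.

The function $\nu$ is locally Lipschitz. Indeed, by monotonicity of $\chi$, the difference $|\nu(x)-\nu(x')|$ is at most the largest value of $\big|\|p-x\|^2-\|p-x'\|^2\big|$ over the points $p$ within $2\varrho$ of $x$ or $x'$. With the convention $\chi'(0)=0$, we have almost everywhere
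\[
\nabla\pi_p(x)=Ah^n\chi'\big(\nu(x)-\|p-x\|^2\big)\big(\nabla\nu(x)+2(p-x)\big).
\]
The function $u\mapsto\chi'(\varrho^2-\|u\|^2)$ is bounded, has compact support, and is Lipschitz on each side of the sphere $\|u\|=\varrho$. A thin shell around this sphere contributes arbitrarily little to the Riemann sums below, so they converge uniformly in $x$ and in $G\in\mathcal G$. The function is even and has positive integral. Thus $\sum_p\nabla\pi_p=0$ implies that $\nabla\nu\to0$ uniformly almost everywhere. Writing $g_p=\lceil G(p)\rceil_h$, we deduce that
\[
\sum_pg_p\nabla\pi_p(x)^T-2A\int\chi'(\varrho^2-\|u\|^2)\,G(x+u)u^T\,du\longrightarrow0\qquad(h\to0),
\]
uniformly in $G$ and in almost every $x$. The second term is the Jacobian of the $\Lambda$-Lipschitz map $x\mapsto A\int\chi(\varrho^2-\|u\|^2)G(x+u)\,du$. So we can fix $h\le\min\{\xi,\omega_2-\omega_1\}/4$ such that $\sum_p\pi_pg_p$ is $\frac32\Lambda$-Lipschitz for all $G\in\mathcal G$. Each coordinate of this sum is within $2\varrho\Lambda+h\le3\xi/4$ of the corresponding coordinate of $G$.

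Choose $M$ with $M\ge2\sum_{p\in\mathcal P}g_{p,i}$ for all $i$ and all $G\in\mathcal G$, and put
\[
e_i(x)=M\big[(1+X/Z)^{1/4}-(1+x_i/Z)^{1/4}\big].
\]
As $Z\to\infty$, the map $e$ and its derivative tend to zero uniformly on $\X$. Fix $Z\ge2X$ so large that (a) holds. None of these choices depends on $G$.

\emph{Step 2: the network.} Take a rational $\eta>0$ with $2\eta(X+1)\le(\omega_2-\omega_1)/4$, and let $a_p=\one-2\eta p$ for $p\in\mathcal P$. Since $|1-G_i|\le\omega_1G_i$ and $G_i\ge1/2$, we have $|a_{p,i}-g_{p,i}|\le\omega_2g_{p,i}$. The numbers $a_{p,i}$, $g_{p,i}$ and $\omega_2$ are rational. Hence there are integers $Q\ge1$ and $m^\pm_{p,i}\ge0$ with
\begin{equation}\label{Mult}
m^+_{p,i}+m^-_{p,i}=Qg_{p,i},\qquad(1+\omega_2)m^+_{p,i}+(1-\omega_2)m^-_{p,i}=Qa_{p,i}.
\end{equation}
Put $c_i=M/(Q\sum_pg_{p,i})$, so that $c_i\ge2/Q$. The network has the following parts.
\begin{itemize}
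\item There are $n$ disjoint tolled links, each with travel time zero.
\item A \emph{leading group} has demand $1/Q$ and one route for each $p\in\mathcal P$. These routes meet only at their ends and avoid the tolled links. Route $p$ consists of a \emph{first link} followed by \emph{shared links}. For each $i$ and each sign, $m^\pm_{p,i}$ of the shared links have type $(i,w)$ with $w=1\pm\omega_2$. A shared link of type $(i,w)$ has travel time $wZ(f/c_i)^4$.
\item The first link of route $p$ also carries a group of demand $Ah^n/Q$, which travels from its tail to its head. Its travel time is
\[
Q\big(B+\eta\|p\|^2-Z\inner{a_p}{\one}\big)+Q\eta\Big(\frac{Qf}{Ah^n}\Big)^4,
\]
where $B$ is large enough to make the first term positive for all $p$.
\item Each shared link of type $(i,w)$ has its own \emph{following group}, with sensitivity $w$, demand $c_i(1+X/Z)^{1/4}$, and a new origin and destination. The origin is joined to the tail of the shared link by a link of time zero, and to the tail of tolled link $i$ by a link of constant time $wZ$. The heads of the shared link and of the tolled link are joined to the destination by links of time zero.
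\end{itemize}
The graph is acyclic. The new origins have no incoming links and the new destinations have no outgoing links. So each following group has exactly two routes, and the other groups have only the routes described. These other groups never pay a toll, and we give them sensitivity $1+\omega_2$.

\emph{Step 3: the equilibrium.} Consider any equilibrium at $x\in\X$, and let $y_p/Q$ be the flow of the leading group on route $p$. Take a shared link of type $(i,w)$ on this route, with total flow $f$. The two routes of its following group cost $wZ(f/c_i)^4$ and $w(Z+x_i)$. These costs agree at
\[
f^*=c_i(1+x_i/Z)^{1/4},\qquad\text{and}\qquad y_p/Q\le c_i/2\le f^*\le c_i(1+X/Z)^{1/4}.
\]
If $f>f^*$, some followers use the shared link although it is dearer. If $f<f^*$, some followers use the tolled route although it is dearer. Hence $f=f^*$. The shared link therefore takes time $w(Z+x_i)$, and its following group sends the flow $y_p/Q+c_i(1+X/Z)^{1/4}-f^*$ over tolled link $i$. Summing over the following groups and using \eqref{Mult}, we see that the flows on the tolled links are
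\[
\sum_py_pg_p+e(x).
\]
Again by \eqref{Mult}, the shared links of route $p$ take total time $Q\inner{a_p}{Z\one+x}$. The cost of route $p$ is thus
\[
Q\big(B+\inner{\one}{x}-\eta\|x\|^2\big)+Q\eta\Big[\|p-x\|^2+\Big(1+\frac{y_p}{Ah^n}\Big)^4\Big].
\]
If $1+\nu$ denotes the least value of the square bracket, the equilibrium condition says that $y_p=Ah^n\chi(\nu-\|p-x\|^2)$. Since $\sum_py_p=1$, we get $\nu=\nu(x)$ and $y_p=\pi_p(x)$. The response is therefore \eqref{Formula}.

Finally, number the nodes in topological order, and add to each travel time the number of the head minus the number of the tail. This adds the same amount to all routes of a group, so the equilibria do not change. All free-flow times are now positive, and every nonconstant travel time has the BPR form.
\end{proof}

\section{The lower bound}
\subsection{A map that saturates almost all coordinates}
Fix $0<\theta<1$. In this subsection $n\ge64/\theta$, and $a>0$ is smaller than a constant depending only on $\theta$. Put
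\[
r=\frac\theta{40},\qquad K=\frac2{ra},\qquad J=\Big\lceil\frac2r\Big\rceil,\qquad N=\lfloor a^{-\theta n/32}\rfloor .
\]
Let $v_0=0$, and let $v_1,\dots,v_N$ be independent and uniform in $[-\frac12,\frac12]^n$. Let $\gamma$ be the piecewise linear path with $\gamma(j)=v_j$, extended by $0$ for $t<0$ and by $v_N$ for $t>N$. Each coordinate of $\gamma$ is $1$-Lipschitz.

\begin{Definition}
A vector $z\in\R^n$ is \emph{spread} if $|z_i|<a$ for fewer than $\theta n/4$ indices $i$. The path is \emph{good} if $\gamma(t)-b\gamma(s)$ is spread whenever $0\le s\le t-\frac12$, $t\le N$ and $0\le b\le1$.
\end{Definition}

\begin{Proposition}\label{Prob}
{\rm(a)} The path is good with probability at least $1-64a$.

{\rm(b)} Fix $y\in\R^n$ and $m\in\{1,\dots,N\}$. With probability at least $1-a/N$, the vector $y-\gamma(t)$ is spread for all $t\in[m,N]$. This event depends only on $v_m,\dots,v_N$.
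\end{Proposition}
\begin{proof}
Suppose that $z$ has independent coordinates with densities at most $6$. By a union bound over sets of indices, the probability that $|z_i|<2a$ for at least $\theta n/4$ indices is at most
\begin{equation}\label{Small}
2^n(24a)^{\theta n/4}\le a^{\theta n/8}\le a^4/N^2 .
\end{equation}

(a) In $\gamma(t)-b\gamma(s)$, some $v_j$ with $j\ge1$ has a coefficient of at least $1/6$. To see this, write $t=j+u$ with $j$ an integer and $0\le u<1$. If $s\ge j$, the coefficient of $v_{j+1}$ is at least $t-s\ge1/2$. If $s<j$ and $u\ge1/6$, that coefficient equals $u$. If $s<j$ and $u<1/6$, then $j\ge1$ and $s\le j-1/3$, so the coefficient of $v_j$ is at least $5/6-2/3$.

Hence \eqref{Small} applies to each allowed triple $(s,t,b)$. Divide $[0,N]^2\times[0,1]$ into at most $(4/a)^3N^2$ boxes with sides at most $a/3$, and choose an allowed triple in each box that contains one. Within a box, each coordinate of $\gamma(t)-b\gamma(s)$ varies by at most $a$. A union bound over the chosen triples proves (a).

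(b) For $t\in[m,N]$, the coordinates of $y-\gamma(t)$ are independent and have densities at most $2$. Apply \eqref{Small} on an $a$-net of $[m,N]$ with at most $2N/a$ points. The probability of failure is at most $2a^3/N\le a/N$.
\end{proof}

Call the coordinate $i$ of $y\in[-1,1]^n$ \emph{saturated} if $|y_i|=1$. We measure the distance from $y$ to the path in a way that ignores saturated coordinates. Put
\begin{gather*}
\rho_i(y)=\min\{1,4(1-|y_i|)\},\qquad\bar\rho(y)=\frac1n\sum_i\rho_i(y),\qquad |z|_y=\frac1n\sum_i\rho_i(y)\min\Big\{1,\frac{|z_i|}a\Big\},\\
d(y,t)=|y-\gamma(t)|_y+(\theta-\bar\rho(y))_+ .
\end{gather*}
The function $|\cdot|_y$ is even and subadditive, and
\begin{equation}\label{Sep}
|z|_y\ge\theta/4=10r\quad\text{if $z$ is spread and }\bar\rho(y)\ge\theta/2 .
\end{equation}
If $\bar\rho(y)<\theta/2$, then $d(y,t)>20r$. So $d(y,t)\ge10r$ whenever $y-\gamma(t)$ is spread. For $a\le1/8$ we also have
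\begin{equation}\label{Lipd}
|d(y,t)-d(y',t')|\le\frac{2\|y-y'\|}{a\sqrt n}+\frac{|t-t'|}a .
\end{equation}

Let $[\,\cdot\,]$ denote coordinatewise projection onto $[-1,1]$. For $m\in\{1,\dots,N\}$, let $d_m(y)=\min_{0\le t\le m}d(y,t)$. When $d_m(y)<4r$, let
\[
t_m(y)=\frac{\int_0^mt\,(4r-d(y,t))_+\,dt}{\int_0^m(4r-d(y,t))_+\,dt}.
\]
Define $T_m(y)=0$ if $d_m(y)\ge3r$, and otherwise
\[
T_m(y)=\min\Big\{1,\,3-\frac{d_m(y)}r\Big\}\;\gamma\Big(t_m(y)+\Big[3-\frac{2d_m(y)}r\Big]\Big).
\]
Thus $T_m$ points one step ahead when $y$ is close to the path. As $y$ moves away, $T_m(y)$ first slides along the path to one step behind, and then shrinks to $0$. Finally, set
\[
F_m(y)=\big[K(y-T_m(y))\big],\qquad T=T_N,\qquad F=F_N .
\]
The map $F_m$ involves only the vertices $v_j$ with $j\le m+1$. It is immediate from the definitions that
\begin{equation}\label{Local}
F_m(y)=F(y)\quad\text{if }d(y,t)\ge4r\text{ for all }t\in[m,N].
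\end{equation}

The following proposition is the core of the lower bound.

\begin{Proposition}\label{Sat}
Assume that the path is good. Let $y^0\in[-1,1]^n$ and $y^{j+1}=F(y^j)$.
\begin{itemize}
\item[\rm(a)] $F$ is $a^{-4}$-Lipschitz.
\item[\rm(b)] If $y^j_i=\pm1$, then $y^{j+1}_i=y^j_i$.
\item[\rm(c)] If $y^J$ has at least $\theta n$ unsaturated coordinates, then $d(y^j,t)<4r$ for some $j<J$ and some $t\in[N-1,N]$.
\end{itemize}
\end{Proposition}
\begin{proof}
The set $I(y)=\{t\in[0,N]:d(y,t)<5r\}$ has diameter at most $1/2$. Indeed, if $s,t\in I(y)$, then $\bar\rho(y)\ge\theta/2$ and $|\gamma(t)-\gamma(s)|_y<10r$. By \eqref{Sep}, $\gamma(t)-\gamma(s)$ is not spread, and so $|t-s|<1/2$.

(a) Put $\varphi_y(t)=(4r-d(y,t))_+$. On the relatively open set $\{d_N<7r/2\}$, estimate \eqref{Lipd} gives $\int_0^N\varphi_y\ge r^2a/8$. For $y$ in this set and $y'$ close to $y$, both $\varphi_y$ and $\varphi_{y'}$ vanish on $[0,N]\setminus I(y)$. Hence
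\[
|t_N(y')-t_N(y)|=\frac{\big|\int_{I(y)}(t-t_N(y))(\varphi_{y'}(t)-\varphi_y(t))\,dt\big|}{\int_0^N\varphi_{y'}(t)\,dt}\le\frac{4}{r^2a^2}\cdot\frac{\|y'-y\|}{\sqrt n}.
\]
By this and \eqref{Lipd}, each coordinate of $T$ is locally Lipschitz on this set with constant $Ca^{-2}/\sqrt n$, where $C$ depends only on $\theta$. On the relatively open set $\{d_N>3r\}$ we have $T=0$. The two sets cover the cube, which is convex, so $T$ is $Ca^{-2}$-Lipschitz. Thus $F$ has Lipschitz constant at most $K(1+Ca^{-2})\le a^{-4}$.

(b) This follows from $\|T\|_\infty\le1/2$ and $K\ge4$.

(c) Let $S_j$ be the set of unsaturated coordinates of $y^j$. By (b) these sets decrease, so $|S_j\setminus S_{j+1}|\le n/J$ for some $j<J$. Write $y=y^j$. For $i\in S_{j+1}$ we have $|y_i-T(y)_i|<1/K\le1/4$. Hence $|y_i|\le3/4$ and $\rho_i(y)=1$. For $i\notin S_j$ we have $\rho_i(y)=0$. Since $|S_{j+1}|\ge\theta n$, it follows that
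\begin{equation}\label{Fix}
\bar\rho(y)\ge\theta,\qquad|y-T(y)|_y\le\frac1{Ka}+\frac1J\le r .
\end{equation}
Let $t^*$ minimize $d(y,\cdot)$ on $[0,N]$. If $d_N(y)<4r$, then $t^*$ and $t_N(y)$ lie in the convex hull of $I(y)$, so $|t^*-t_N(y)|\le1/2$.

Suppose that $T(y)\notin\gamma([0,N])$. By the definition of $T$, we then have $2r<d_N(y)<3r$, $t_N(y)>1$ and $T(y)=b\gamma(t_N(y)-1)$ with $0<b<1$. As $t_N(y)-1\le t^*-1/2$, the vector $\gamma(t^*)-T(y)$ is spread. But \eqref{Fix} gives $|\gamma(t^*)-T(y)|_y\le3r+r$, contrary to \eqref{Sep}.

Hence $T(y)\in\gamma([0,N])$, and \eqref{Fix} gives $d_N(y)\le r$. Therefore $T(y)=\gamma(t_N(y)+1)$ and $|T(y)-\gamma(t^*)|_y\le2r$. If $t_N(y)+1\le N$, then $T(y)-\gamma(t^*)$ is spread, again contrary to \eqref{Sep}. So $t_N(y)>N-1$. Since $t_N(y)$ is an average of times $t$ with $d(y,t)<4r$, one of these times exceeds $N-1$.
\end{proof}

\subsection{The number of trials below the threshold}
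We now have all the ingredients for the answer to Q2.

\begin{Theorem}\label{Lower}
Let $0\le\varepsilon<\omega<1$. There is a constant $c>0$, depending only on $\varepsilon$ and $\omega$, with the following property. Assume that
\begin{itemize}
\item[\rm(A1)] $n\ge1/c$, $L/\lambda\ge1/c$ and $\delta\le c$;
\item[\rm(A2)] $\|z-z'\|_\infty\le cD$ for all $z,z'\in\Psi$.
\end{itemize}
Then for every method that makes at most $(L/\lambda)^{cn}$ trials, there is an admissible network on which the output is an $(\varepsilon,\delta)$-solution with probability at most $1/4$. This network is acyclic, has two values of time, and has only constant and BPR travel times.
\end{Theorem}
\begin{proof}
Fix $\varepsilon<\omega_1<\omega_2\le\omega$ with $\omega_2$ rational, and then $\theta>0$ with
\begin{equation}\label{Theta}
4\theta+\frac{\sqrt\theta}{1-\omega}\le\frac{\omega_1-\varepsilon}4 .
\end{equation}
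This determines $r$ and $J$. Put $a=(L/\lambda)^{-1/(5J)}$. By (A1), a small enough $c$ ensures that $n\ge64/\theta$ and that $a$ is below any given positive constant depending on $\varepsilon$ and $\omega$. We use this without further comment.

\emph{Step 1: the networks.} Let $D_0=(1-\omega)D/2$, and fix $\bar z\in\Psi$. For $x\in\R^n$, define
\[
y^0(x)=\Big[\frac1\theta\Big(\frac{\lambda x+\bar z}{D_0}-\one\Big)\Big],\qquad Y(x)=F^J(y^0(x)),\qquad G_i(x)=\frac1{1+\omega_1Y_i(x)},
\]
where $F^J$ is the $J$-fold composition. For a good path, Proposition \ref{Sat}(a) shows that $G$ is Lipschitz with constant
\[
\Lambda=\frac{\lambda a^{-4J}}{\theta D_0(1-\omega)^2}.
\]
Apply Proposition \ref{Real} with this $\Lambda$ and with $\xi=\min\{\theta,ra/\Lambda\}$. Multiply all demands by $D_0$ and replace each $t_e(f)$ by $t_e(f/D_0)$. The response becomes $V=D_0V_G$. Its coordinates are at most $D_0(1/(1-\omega)+\theta)\le D$, and its Lipschitz constant is at most $2D_0\Lambda\le\lambda a^{-5J}=L$. So every good path gives an admissible network of the required kind.

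\emph{Step 2: saturation forces a large residual.} Let the path be good, let $x\in\X$, and suppose that $Y(x)$ has fewer than $\theta n$ unsaturated coordinates. For small $c$, (A2) gives $\|p(x)-\bar z\|_\infty\le\theta D_0$.

If $Y_i(x)=1$, then $y^0_i(x)\ne-1$ by Proposition \ref{Sat}(b), so $(\lambda x_i+\bar z_i)/D_0>1-\theta$. Also $G_i(x)=1-\omega_1G_i(x)$. By \eqref{Res} and Proposition \ref{Real}(a),
\[
R(x)_i/D_0\le-\omega_1G_i(x)+3\theta .
\]
In the same way, $Y_i(x)=-1$ implies $R(x)_i/D_0\ge\omega_1G_i(x)-3\theta$. Since $G_i\le1/(1-\omega)$, we obtain
\[
\frac{\|R(x)\|}{D_0}\ge\omega_1\|G(x)\|-\frac{\sqrt{\theta n}}{1-\omega}-3\theta\sqrt n,\qquad\frac{\varepsilon\|V(x)\|}{D_0}\le\varepsilon\|G(x)\|+\theta\sqrt n .
\]
Now $\|G(x)\|\ge\sqrt n/2$ and \eqref{Theta} give, for small $c$,
\[
\|R(x)\|-\varepsilon\|V(x)\|\ge\frac{\omega_1-\varepsilon}4D_0\sqrt n>\delta D\sqrt n .
\]
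Hence $x$ is not an $(\varepsilon,\delta)$-solution.

\emph{Step 3: a trial reveals little of the path.} We compare the true run with a run on truncated instances, as is customary for random chains; see, for example, \cite{CDHS}. Fix the seed of the method, and count its output as a last trial. If $c\le\theta/(320J)$, the number of trials is then at most
\[
a^{-\theta n/64}+1\le N/(2J).
\]
Number them $\ell=0,1,\dots$, and put $m(\ell,j)=2(\ell J+j)+1$ for $0\le j<J$. All these indices are at most $N-1$.

Define $G^\ell$ like $G$, but with $F^J$ replaced by $F_{m(\ell,J-1)}\circ\dots\circ F_{m(\ell,0)}$. In the \emph{simulated run}, trial number $\ell$, made at the point $x^\ell$, receives the answer $D_0V_{G^\ell}(x^\ell)$ given by formula \eqref{Formula}. This makes sense for every path, good or not. Let
\[
y^{\ell,0}=y^0(x^\ell),\qquad y^{\ell,j+1}=F_{m(\ell,j)}(y^{\ell,j}).
\]
For $j<J$, the point $y^{\ell,j}$ is computed from maps $F_m$ with $m\le m(\ell,j)-2$. It is therefore a function of the vertices $v_k$ with $k<m(\ell,j)$. Condition on these vertices and apply Proposition \ref{Prob}(b). Take a union bound over the at most $N$ pairs $(\ell,j)$, and use Proposition \ref{Prob}(a). With probability at least $1-65a\ge3/4$, the path is good and
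\begin{equation}\label{Far}
d(y^{\ell,j},t)\ge10r\quad\text{for all $\ell$, all $j<J$ and all }t\in[m(\ell,j),N].
\end{equation}

Assume that this event occurs. By \eqref{Local} and induction on $j$, we have $y^{\ell,j}=F^j(y^0(x^\ell))$. Let $\|x-x^\ell\|\le\xi$. Proposition \ref{Sat}(a) gives
\[
\|F^j(y^0(x))-y^{\ell,j}\|\le\Lambda\xi\le ra .
\]
By \eqref{Lipd} and \eqref{Far}, we get $d(F^j(y^0(x)),t)\ge8r$ for $j<J$ and $t\in[m(\ell,j),N]$. A second induction with \eqref{Local} yields $G^\ell(x)=G(x)$. At $x^\ell$, formula \eqref{Formula} uses only points within distance $\xi$. So each simulated answer equals $V(x^\ell)$, and the simulated run is the true run on the network.

Since $m(\ell,j)\le N-1$, inequality \eqref{Far} and Proposition \ref{Sat}(c) show that every $Y(x^\ell)$ has fewer than $\theta n$ unsaturated coordinates. By Step 2, the output is not an $(\varepsilon,\delta)$-solution.

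Thus, for every seed, with probability at least $3/4$ the path is good and the method fails. By Fubini's theorem, there is a good path on which the method fails with probability at least $3/4$ over its seed.
\end{proof}

\begin{Remark}
For fixed $\delta$ and $\mu/\lambda$, Remark \ref{Grid} gives the upper bound $(L/\lambda)^{O(n)}$. So Theorem \ref{Lower} is sharp up to the constant in the exponent, which we have not tried to optimize. By Theorem \ref{Upper} and Remark \ref{RemUpper}, the range $\varepsilon<\omega$ cannot be enlarged. Some restriction on $\Psi$ is needed, because $x=0$ solves \eqref{IQVI} when $\Psi=[0,D]^n$.
\end{Remark}

\begin{Remark}
The great size of our networks cannot be avoided in a lower bound on trials. This follows from a halving argument in the spirit of \cite{KNY}. Suppose the network is known to belong to a family of $M$ admissible networks. Let $\bar V$ be the coordinatewise median of the responses of those members that agree with all answers so far. It is continuous, so the argument of Remark \ref{Grid} gives a zero $\bar x$ of its residual. Make a trial at $\bar x$. If $V(\bar x)=\bar V(\bar x)$, then $\bar x$ solves \eqref{IQVI}. Otherwise at least half of the remaining members are excluded. Hence $1+\log_2M$ trials suffice, and networks described by $s$ bits cannot force more than $O(s)$ trials.
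\end{Remark}

\end{document}
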